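\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Difference-of-convex inequality problems]{The worst-case radius of convergence of Fukushima's algorithm for difference-of-convex inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang proved that Fukushima's algorithm, with small and slowly decaying tolerances, solves $f(x)\leq0$ in finitely many steps when started near a noncritical zero at which $f$ is approximately convex. We show that this extends to differences of approximately convex functions exactly when the underlying Hilbert space is finite dimensional. For differences of convex functions on the unit ball of $\R^n$ with condition number $\kappa$, the worst-case radius of convergence lies between $\exp(-(C\kappa)^{(n+1)/2})$ and $\exp(-(\kappa/C)^{(n+1)/2})$. Here $C$ is an absolute constant, $n\geq2$ and $\kappa\geq C$.
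\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Given a locally Lipschitz function $f$ on a real Hilbert space $X$, the \emph{Nonconvex Inequality Problem} is
\begin{equation}
\mbox{(NIP):}\quad\mbox{Find }x\in X\mbox{ with }f(x)\leq0.\label{eq:NIP}
\end{equation}
For convex $f$ with a Slater point, Fukushima \cite{Fuk82} obtained a solution in finitely many steps by projecting the $i$th iterate onto a linearization of the stricter inequality $f(x)\leq-\epsilon_i$. Pang \cite[Theorem 3.3]{Pan14} proved a local version in Hilbert space. Suppose that $f(\bar x)=0$, that $0\notin\partial f(\bar x)$, and that $f$ is approximately convex at $\bar x$. Then the algorithm terminates if $x_0$ is close to $\bar x$, $\epsilon_0$ is small, and $\{\epsilon_i\}$ decreases to zero more slowly than every geometric sequence. We ask how much of this theorem survives when $f$ is a difference of convex (DC) functions, so that concave kinks are allowed.

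Finite convergence is well studied for convex constraints; see \cite{DPI88,BWWX15,KRZ21,BT26}. With $\epsilon_i=0$ the iteration is Polyak's subgradient method \cite{Pol69} for $\max\{f,0\}$. Polyak's method, or a scaled version of it, is known to converge locally linearly on sharp functions that are weakly convex \cite{DDMP18}, paraconvex \cite{RGMA25}, or semismooth uniformly along their solution set \cite{CD22}. As in \cite{Pan14}, these results rest on the fact that each step shrinks the distance to a target set by a factor that does not involve the dimension. For a DC inequality a step can double that distance, and the question becomes how many times in a row this can happen.

In a different direction, Kong and Lewis \cite{KL22} gave a deterministic method that finds approximately stationary points of DC functions with dimension-free complexity. The lower bounds below concern Fukushima's and Polyak's iterations, and not all first order methods.

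\subsection{Contributions of this paper}

Consider functions $f=g-h$ on the unit ball of $\R^n$, with $g$ and $h$ convex and $f(0)=0$. Suppose that $f$ decreases at rate at least $1$ in some fixed direction, and that $f$ and $h$ are $\kappa$-Lipschitz. Let $R(n,\kappa)$ be the radius of the neighborhood of $0$ from which termination is guaranteed on this class (Definition \ref{def:worst}). Our main result, Theorem \ref{thm:main}, is that
\[
(\kappa/C)^{(n+1)/2}\leq\log\frac{1}{R(n,\kappa)}\leq(C\kappa)^{(n+1)/2}\quad\mbox{for all }n\geq2\mbox{ and }\kappa\geq C,
\]
where $C$ is an absolute constant. For fixed $\kappa>C$, the radius is therefore positive but doubly exponentially small in $n$. For such $\kappa$ we also show that the worst-case number of iterations needed to halve the residual is $\exp(\Theta(n))$ when the hypotheses hold on all of $\R^n$. The examples are $\mathcal{C}^\infty$, their feasible set is a halfspace, and they work for an open set of starting points and all sufficiently small tolerances, including $\epsilon_i=0$.

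In $\R^n$, Pang's theorem remains true for differences of approximately convex functions (Corollary \ref{cor:local}). In every infinite dimensional Hilbert space it fails for a Fr\'echet differentiable difference of two Lipschitz convex functions (Theorem \ref{thm:Hilbert}).

\subsection{Notation}

\begin{description}
\item[$\B(x,r)$] The set of points at distance at most $r$ from $x$.
\item[$\B^\circ$] The open unit ball about the origin.
\item[$\partial f(x)$] The Clarke subdifferential of $f$ at $x$.
\end{description}

\section{Preliminaries}

We use the following facts from \cite[Sections 2.1--2.3]{Cla83}. For locally Lipschitz $f$, the set $\partial f(x)$ is nonempty, closed and convex, and the norms of its elements are bounded by any Lipschitz constant of $f$ near $x$. It reduces to the gradient for $\mathcal{C}^1$ functions and to the usual subdifferential for convex functions. In $\R^n$ the map $\partial f$ has closed graph. Finally, $\partial(g-h)(x)\subset\partial g(x)-\partial h(x)$.

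\begin{defn}
(Approximate convexity) Let $\sigma\geq0$. A locally Lipschitz function $g$ is \emph{$\sigma$-convex} on an open convex set $\Omega$ if
\[
g(y)\geq g(x)+\ip{a}{y-x}-\sigma\|y-x\|\quad\mbox{whenever }x,y\in\Omega\mbox{ and }a\in\partial g(x).
\]
It is \emph{approximately convex at $\bar x$} \cite{NLT00,DG04} if, for each $\sigma>0$, it is $\sigma$-convex on some open ball about $\bar x$.
\end{defn}

\begin{defn}\label{def:class}
(The function class) Let $\Omega\subset X$ be open and convex, $\kappa\geq1$ and $\sigma\geq0$. The class $\F(\Omega,\kappa,\sigma)$ consists of the locally Lipschitz functions $f:X\to\R$ such that
\begin{enumerate}
\item[(A1)] for some unit vector $e$, we have $\ip{s}{e}\geq1$ for all $x\in\Omega$ and $s\in\partial f(x)$;
\item[(A2)] on $\Omega$ we have $f=g-h$, where $g$ and $h$ are $\sigma$-convex, and $f$ and $h$ are $\kappa$-Lipschitz.
\end{enumerate}
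\end{defn}

The case $\sigma=0$ is that of DC functions. Condition (A1) is a normalized form of $0\notin\partial f(\bar x)$, so $\kappa$ plays the role of a condition number.

The exponent $(n+1)/2$ comes from the next estimate. Its proof uses a classical device from the approximation of convex bodies \cite{Dud74,BI75}, namely to round off a convex set by adding a ball to it.

\begin{prop}\label{prop:hull}
(Points that leave the convex hull of their predecessors) Let $0<\delta\leq\kappa$. Suppose that $b_1,\dots,b_K\in\B(0,\kappa)\subset\R^n$ and unit vectors $u_1,\dots,u_K$ satisfy $\ip{b_k-b_j}{u_k}\geq\delta$ whenever $j<k$. Then $K\leq(8\kappa/\delta)^{(n+1)/2}$.
\end{prop}

\begin{proof}
Consider the caps $C_k:=\{y\in\B(b_k,\kappa):\ip{y-b_k}{u_k}>\kappa-\delta\}$. If $j<k$ and $y\in\B(b_j,\kappa)$, then $\ip{y-b_k}{u_k}\leq\kappa-\delta$. So the caps are disjoint subsets of $\B(0,2\kappa)$. Up to a null set, each contains a cone of height $\delta$ whose base has radius $\sqrt{2\kappa\delta-\delta^2}\geq\sqrt{\kappa\delta}$. Writing $\omega_n$ for the volume of the unit ball of $\R^n$, we get
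\[
K\,\frac{\delta}{n}\,\omega_{n-1}(\kappa\delta)^{(n-1)/2}\leq\omega_n(2\kappa)^n\leq2\omega_{n-1}(2\kappa)^n.
\]
Hence $K\leq n(4\kappa/\delta)^{(n+1)/2}$, and $n\leq2^{(n+1)/2}$ gives the result.
\end{proof}

\section{Finite convergence in finite dimensions}

The algorithm below is \cite[Algorithm 3.1]{Pan14}, except that we also allow tolerances that are constant or zero.

\begin{algorithm}\label{alg}
(Fukushima's algorithm for the NIP) The input is a point $x_0$ and a nonincreasing sequence $\{\epsilon_i\}$ of nonnegative numbers. Perform the following steps for $i=0,1,2,\dots$

\textbf{Step 1:} If $f(x_i)\leq0$, terminate.

\textbf{Step 2:} Pick a finite nonempty set $S_i\subset\partial f(x_i)$, and let $x_{i+1}$ be the point nearest to $x_i$ in
\[
P_i:=\{x:f(x_i)+\ip{s}{x-x_i}\leq-\epsilon_i\mbox{ for all }s\in S_i\}.
\]
\end{algorithm}

We call $c_i:=f(x_i)+\epsilon_i$ the \emph{residual}. We call $\{\epsilon_i\}$ \emph{slow} if $\limsup_i\epsilon_i^{1/i}=1$; the sequences admitted in \cite{Pan14} are slow. Multiplying $f$ and all the $\epsilon_i$ by one positive constant does not change the iterates.

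Suppose $0\notin\partial f(x_i)$, and let $s_i\in\partial f(x_i)$ be the element of least norm in the convex hull of $S_i$. Then Step 2 reads
\begin{equation}
x_{i+1}=x_i-t_is_i,\qquad t_i:=c_i/\|s_i\|^2.\label{eq:step}
\end{equation}
Indeed, $x_i-t_is_i$ is the projection of $x_i$ onto the halfspace $H_i:=\{x:c_i+\ip{s_i}{x-x_i}\leq0\}$, which contains $P_i$. This point lies in $P_i$ because $\ip{s}{s_i}\geq\|s_i\|^2$ for all $s\in S_i$.

\begin{thm}\label{thm:upper}
(Finite convergence in $\R^n$) Let $X=\R^n$ and $f\in\F(\Omega,\kappa,\sigma)$ with $\sigma\leq1/(32\kappa)$. Put
\[
Q:=(128\kappa)^{(n+1)/2}\quad\mbox{and}\quad A:=6\cdot2^{Q}.
\]
There is an integer $T\leq(2\kappa)^{102n\kappa^4}$, depending only on $n$ and $\kappa$, such that every run of Algorithm \ref{alg} with $f(x_0)>0$ and $\B(x_0,2Ac_0)\subset\Omega$ has the following properties.
\begin{enumerate}
\item All iterates lie in $\B(x_0,Ac_0)$.
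\item For each integer $m\geq1$ there is an $i\leq mT$ with $f(x_i)\leq0$ or $c_i\leq2^{-m}c_0$.
\item If $\{\epsilon_i\}$ is slow, then the run terminates.
\end{enumerate}
\end{thm}

\begin{proof}
We prove three claims, in which we assume only that $f(x_0)>0$ and $\B(x_0,Ac_0)\subset\Omega$. Translate so that $x_0=0$. For $x\in\Omega$ and $b\in\partial h(x)$, let
\[
\Delta(x,b):=h(0)-h(x)+\ip{b}{x}.
\]
This is the error at $0$ of a linearization of $h$ at $x$. Let $K:=\lfloor Q\rfloor+1$, and let $r_k:=3\cdot2^kc_0$ for $1\leq k\leq K$. Note that $r_K\leq Ac_0$.

\smallskip
\textbf{Claim 1:} For some $k\in\{1,\dots,K\}$, we have $\Delta(x,b)\leq r_k/4$ for all $x\in\B(0,r_k)$ and $b\in\partial h(x)$.

Suppose not. Fix $k$, and take $x\in\B(0,r_k)$ at which the bound fails. Consider the set of $t\in[0,1]$ such that $\Delta(tx,b)\leq r_k/4$ for some $b\in\partial h(tx)$, and the set defined in the same way with the reverse inequality. Both are closed, since $\partial h$ is bounded and has closed graph. They cover $[0,1]$, the first contains $0$, and the second contains $1$. So they have a common point $t$. As $\partial h(tx)$ is convex, we obtain $y_k:=tx\in\B(0,r_k)$ and $b_k\in\partial h(y_k)$ with
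\[
\Delta(y_k,b_k)=r_k/4.
\]
In particular $y_k\neq0$. For $j<k$, the $\sigma$-convexity of $h$ gives $h(y_k)\geq h(y_j)+\ip{b_j}{y_k-y_j}-2\sigma r_k$. Substituting $h(y_k)=h(0)+\ip{b_k}{y_k}-r_k/4$, and likewise for $j$, we get
\[
\ip{b_k-b_j}{y_k}\geq\frac{r_k-r_j}{4}-2\sigma r_k\geq\frac{r_k}{16}\geq\frac{\|y_k\|}{16}.
\]
Proposition \ref{prop:hull} with $\delta=1/16$ now gives $K\leq Q$, which is false. This proves Claim 1.

\smallskip
\textbf{Claim 2:} All iterates lie in $\B(0,Ac_0)$.

Take $k$ from Claim 1. Put $\rho:=r_k/2\geq3c_0$ and $q:=-\rho e$, so that $x_0\in\B(q,\rho)\subset\B(0,r_k)$. As in \cite{Pan14}, we trap the iterates in a ball whose center satisfies every cut. Suppose $x_j\in\B(q,\rho)$ and $f(x_j)>0$. Write $s_j=a-b$ with $a\in\partial g(x_j)$ and $b\in\partial h(x_j)$. Then
\begin{align*}
f(x_j)+\ip{s_j}{q-x_j}&=\big[g(x_j)-\ip{a}{x_j}\big]-h(0)+\Delta(x_j,b)-\rho\ip{s_j}{e}\\
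&\leq f(0)+2\sigma\rho+\tfrac12\rho-\rho\\
&\leq f(0)-\tfrac{7}{16}\rho\leq f(0)-c_0=-\epsilon_0\leq-\epsilon_j.
\end{align*}
Thus $q\in H_j$. Since $x_{j+1}$ is the projection of $x_j$ onto $H_j$, it lies in $\B(q,\rho)$ too. Claim 2 follows by induction.

\smallskip
To define $T$, partition $\B(0,\kappa)$ into $M\leq(65\kappa^2)^n$ cells of diameter at most $1/(16\kappa)$. This is possible by the usual volume bound for a $1/(32\kappa)$-net. Put
\[
V:=\lfloor\log_2(2\kappa^2A)\rfloor+1,\quad W:=\lceil16\kappa^2\rceil,\quad T_1:=1,\quad T_{d+1}:=WVM^dT_d,
\]
and let $T:=T_D$, where $D:=\lceil2\kappa^2\rceil\leq3\kappa^2$. Since $V\leq2Q$, we have $WV\leq(2\kappa)^{13n}$. Also $M\leq(2\kappa)^{7n}$. Hence $T\leq(WV)^DM^{D^2}\leq(2\kappa)^{102n\kappa^4}$.

\smallskip
\textbf{Claim 3:} There is a $j<T$ with $f(x_j)\leq0$ or $c_j\leq c_0/2$.

Suppose not. A \emph{block} is a nonempty set $I$ of consecutive indices in $\{0,\dots,T-1\}$, and we write $t(I):=\sum_{j\in I}t_j$. Each $t_j$ with $j<T$ is at least $c_0/(2\kappa^2)$. By (A1) and Claim 2, $\sum_{j<T}t_j\leq\ip{x_0-x_T}{e}\leq Ac_0$. So the \emph{scale} $\lfloor\log_2(2\kappa^2t(I)/c_0)\rfloor$ of a block takes at most $V$ values.

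Write $s_j=a_j-b_j$ with $a_j\in\partial g(x_j)$ and $b_j\in\partial h(x_j)$, and let the \emph{color} of $j$ be the cell containing $b_j$. If $j$ and $l$ have the same color, then
\begin{align}
\ip{s_l}{x_j-x_l}&\leq\ip{a_l}{x_j-x_l}+\ip{b_j}{x_l-x_j}+\frac{\|x_j-x_l\|}{16\kappa}\nonumber\\
&\leq f(x_j)-f(x_l)+\frac{\|x_j-x_l\|}{8\kappa}\leq\kappa^2t_j+\frac{\|x_j-x_l\|}{8\kappa}.\label{eq:color}
\end{align}
The second inequality uses the $\sigma$-convexity of $g$ and $h$. The third uses $f(x_l)>0$ and $f(x_j)\leq c_j\leq\kappa^2t_j$.

We show by induction on $d\leq D$ that every block of $T_d$ indices contains indices $j_1,\dots,j_d$, not necessarily distinct, with
\begin{equation}
\|s_{j_1}+\dots+s_{j_d}\|^2\leq d\kappa^2+\tfrac12d(d-1).\label{eq:short}
\end{equation}
The way this sum is built up follows the perceptron argument \cite{Nov62}. The case $d=1$ is clear. Split a block of $T_{d+1}$ indices into $WVM^d$ blocks of $T_d$ indices, and choose in each of them a $d$-tuple satisfying \eqref{eq:short}. At least $W$ of these blocks share both their scale and the list of colors of their $d$-tuple. Let $I$ and $I'$ be the first and the last of them, with tuples $(j_1,\dots,j_d)$ and $(l_1,\dots,l_d)$. Let $J$ be the smallest block containing $I\cup I'$. Then $t(I)$ and $t(I')$ are at most $2t(J)/W$. Put
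\[
\bar s:=\frac{1}{t(J)}\sum_{k\in J}t_ks_k.
\]
For each pair $(j,l)=(j_m,l_m)$ we have $x_j-x_l=\sum_{j\leq k<l}t_ks_k$. This vector has norm at most $\kappa t(J)$, and its distance from $t(J)\bar s$ is at most $\kappa[t(I)+t(I')]$. So \eqref{eq:color} gives
\[
\ip{s_l}{\bar s}\leq\frac18+\frac{\kappa^2[2t(I)+t(I')]}{t(J)}\leq\frac18+\frac{6\kappa^2}{W}\leq\frac12.
\]
Hence $w:=s_{l_1}+\dots+s_{l_d}$ satisfies $\ip{w}{\bar s}\leq d/2$, and so $\ip{w}{s_k}\leq d/2$ for some $k\in J$. Then $\|w+s_k\|^2\leq\|w\|^2+d+\kappa^2$, which completes the induction.

By (A1), the left side of \eqref{eq:short} is at least $d^2$. Taking $d=D$ gives $D+1\leq2\kappa^2$, a contradiction. This proves Claim 3.

\smallskip
Statement (1) is Claim 2. If $f(x_i)>0$ and $c_i\leq c_0$, then $\B(x_i,Ac_i)\subset\B(x_0,2Ac_0)\subset\Omega$, so Claim 3 applies to the run that starts at $x_i$. Statement (2) follows by induction on $m$. If the run does not terminate, then (2) and the monotonicity of $\{\epsilon_i\}$ give $\epsilon_{mT}\leq2^{-m}c_0$ for all $m$. Hence $\limsup_i\epsilon_i^{1/i}\leq2^{-1/T}<1$, which proves (3).
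\end{proof}

\begin{cor}\label{cor:local}
(Differences of approximately convex functions) Let $f=g-h$, where $g,h:\R^n\to\R$ are locally Lipschitz and approximately convex at $\bar x$. Suppose $f(\bar x)=0$ and $0\notin\partial f(\bar x)$. Then there is an $r>0$ such that Algorithm \ref{alg} terminates whenever $\|x_0-\bar x\|\leq r$, $\epsilon_0\leq r$ and $\{\epsilon_i\}$ is slow.
\end{cor}

\begin{proof}
Separate $0$ strictly from $\partial f(\bar x)$. Since $\partial f$ is locally bounded and has closed graph, (A1) holds near $\bar x$ once $f$ is multiplied by a suitable constant. Fix a Lipschitz constant $\kappa\geq1$ for $f$ and $h$ near $\bar x$. Then $f\in\F(\Omega,\kappa,1/(32\kappa))$ for a small open ball $\Omega$ about $\bar x$. If $r$ is small and $f(x_0)>0$, then $c_0\leq(\kappa+1)r$ and $\B(x_0,2Ac_0)\subset\Omega$. Now apply Theorem \ref{thm:upper}.
\end{proof}

\section{Lower bounds}

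We now show that the doubly exponential constant $A$ cannot be avoided. We perturb a linear function on a sequence of small balls, so that each step lands in the next ball and roughly doubles the function value. The main task is to convexify all the perturbations with a single convex function of small Lipschitz constant.

Let $X=Y\times\R$, where $Y$ is a nonzero Hilbert space. Write $x=(y,z)$ and $\nu:=(0,1)$, and fix a unit vector $v\in Y$. The data of the construction are vectors $w_i\in Y$ and radii $\rho_i$, for $i\in\Z$, such that
\begin{equation}
\|w_i\|\leq\tfrac1{12},\qquad0<\rho_i\leq2^i/4,\qquad\rho_{i+1}\geq2\rho_i.\label{eq:data}
\end{equation}
Define
\[
p_i:=2^i(v+w_i,1),\quad d_i:=(v+2w_{i+1}-w_i,1),\quad u_i:=-\frac{d_i}{\|d_i\|^2},\quad B_i:=\B(p_i,\rho_i).
\]
Then
\begin{equation}
p_{i+1}=p_i+2^id_i,\qquad1\leq\|d_i\|^2\leq3,\qquad\tfrac54\,2^i\leq\|p_i\|\leq\tfrac32\,2^i.\label{eq:sizes}
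\end{equation}
On $B_i$ we have $|z-2^i|\leq2^i/4$ and $2^i\leq\|x\|\leq2^{i+1}$. So the balls $B_i$ are disjoint, and every nonzero point has a neighborhood that meets only finitely many of them.

Fix a number $\gamma\in(0,\frac12)$ and a $\mathcal{C}^\infty$ function $\chi:[0,\infty)\to[0,1]$ such that $\chi=1$ on $[0,\gamma]$, $\chi=0$ on $[\frac12,\infty)$, and $|t\chi'(t)|\leq\frac1{60}$ for all $t$. A slowly varying function of $\log t$ will do. Let
\[
\beta:=\sup_{t\geq0}\big(2t|\chi''(t)|+6|\chi'(t)|\big)\geq1.
\]
Both $\gamma$ and $\beta$ are absolute constants. For a nonempty set $I\subset\Z$, put
\[
\varphi_i(x):=\chi\Big(\frac{\|x-p_i\|}{\rho_i}\Big)\ip{u_i-\nu}{x-p_i},\qquad f_I(x):=z+\sum_{i\in I}\varphi_i(x).
\]
The function $\varphi_i$ is $\mathcal{C}^\infty$ and vanishes outside $\B(p_i,\rho_i/2)$. Since $\|u_i-\nu\|\leq2$, we have
\begin{equation}
|\varphi_i|\leq\rho_i\quad\mbox{and}\quad\|\nabla^2\varphi_i\|\leq\beta/\rho_i.\label{eq:bump}
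\end{equation}
Thus $f_I$ is continuous on $X$ and $\mathcal{C}^\infty$ on $X\setminus\{0\}$, with $f_I(0)=0$. It is $\mathcal{C}^\infty$ on all of $X$ if $I$ is bounded below.

\begin{prop}\label{prop:escape}
(Escaping iterates) The function $f_I$ has the following properties.
\begin{enumerate}
\item $f_I\geq2^{i-1}$ on $B_i$ for every $i$, and $\{f_I\leq0\}$ is the halfspace $\{z\leq0\}$.
\item $9f_I$ is $10$-Lipschitz and satisfies (A1) on $X$.
\item Suppose Algorithm \ref{alg} is applied to $f_I$ with $x_0\in\B(p_i,\gamma\rho_i)$ and $\epsilon_0\leq\gamma\rho_i/2$. If $i,\dots,i+j-1\in I$, then $x_j\in\B(p_{i+j},\gamma\rho_{i+j})$.
\end{enumerate}
\end{prop}

\begin{proof}
On $B_i$ we have $f_I\geq\frac34 2^i-\rho_i\geq2^{i-1}$ and $z>0$. Off the balls, $f_I(x)=z$. This proves (1).

At any $x\neq0$, the bound on $t\chi'(t)$ shows that $\nabla f_I(x)$ is within $\frac1{30}$ of a segment $[\nu,u_i]$. Hence $\|\nabla f_I(x)\|\leq\frac{31}{30}$. Let $\hat e:=(-4v,1)$ and $e:=\hat e/\sqrt{17}$. We have $\ip{\nu}{\hat e}=1$ and
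\[
\ip{u_i}{\hat e}=\frac{4\ip{v+2w_{i+1}-w_i}{v}-1}{\|d_i\|^2}\geq\frac23.
\]
Therefore $\ip{\nabla f_I(x)}{e}\geq\frac{2}{3\sqrt{17}}-\frac1{30}\geq\frac19$. Integrating along segments, we see that $9f_I$ is $10$-Lipschitz and that $9f_I(x-te)\leq9f_I(x)-t$ for all $x\in X$ and $t>0$. So the Clarke directional derivative of $9f_I$ in the direction $-e$ is at most $-1$ everywhere, including at the origin. This proves (2).

For $l\in I$ and $x\in\B(p_l,\gamma\rho_l)$, we have $f_I(x)=2^l+\ip{u_l}{x-p_l}>0$ and $\partial f_I(x)=\{u_l\}$. By \eqref{eq:step} and \eqref{eq:sizes}, a step from $x$ with tolerance $\epsilon$ leads to the point $x^+$ given by
\[
x^+-p_{l+1}=\Pi_l(x-p_l)+\epsilon d_l,
\]
where $\Pi_l$ is the orthogonal projection onto $u_l^\perp$. If $\epsilon\leq\gamma\rho_l/2$, then $\|x^+-p_{l+1}\|\leq2\gamma\rho_l\leq\gamma\rho_{l+1}$. Statement (3) follows by induction.
\end{proof}

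For the next proposition we use many affine functions that are tangent to a curved convex surface. This resembles the exponential lower bound for Kelley's cutting plane method in \cite[Section 3.3]{Nes04}. The numbers $\lambda_i$ allow each direction $w_i$ to be reused, which raises the exponent from $(n-1)/2$ to $(n+1)/2$.

\begin{prop}\label{prop:convexify}
(Convexification) Let $k\geq1$, and suppose $\rho_i\leq2^i/(2600k)$ for all $i$. Suppose there are numbers $\lambda_i\in[0,18k]$, $i\in I$, such that for all $i<j$ in $I$,
\begin{equation}
2592k\|w_i-w_j\|^2+\lambda_j-\lambda_i\geq18\quad\mbox{and}\quad\lambda_j-\lambda_i\leq9(j-i).\label{eq:separation}
\end{equation}
Then there is a convex $651\beta k$-Lipschitz function $h:X\to\R$ such that $f_I+h$ is convex on $X$.
\end{prop}

\begin{proof}
For $i\in I$, define the affine function
\[
\ell_i(y,z):=2592k\big(2\ip{w_i}{y-zv}-\|w_i\|^2z\big)+\lambda_iz-15\cdot2^i.
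\]
Its gradient has norm at most $2592k\big(\frac{2\sqrt2}{12}+\frac1{144}\big)+18k\leq650k$. Let $\psi_i$ be the Huber function
\[
\psi_i(x):=\begin{cases}\|x-p_i\|^2/(2\rho_i)&\mbox{if }x\in B_i,\\ \|x-p_i\|-\rho_i/2&\mbox{otherwise.}\end{cases}
\]
It is convex and $1$-Lipschitz, and $0\leq\psi_i(x)\leq\|x-p_i\|$. Put
\[
h:=\beta\sup_{i\in I}\,(\ell_i+\psi_i).
\]
Every $\ell_i+\psi_i$ is negative at the origin by \eqref{eq:sizes}. So $h$ is finite, convex and $651\beta k$-Lipschitz.

\smallskip
\textbf{Claim 1:} For each $j\in I$, we have $h=\beta(\ell_j+\psi_j)$ on $B_j$.

Let $i\in I\setminus\{j\}$ and $E:=\max\{2^i,2^j\}$. Substituting $p_j$ gives
\[
\ell_j(p_j)-\ell_i(p_j)=2^j\big[2592k\|w_i-w_j\|^2+\lambda_j-\lambda_i\big]+15(2^i-2^j).
\]
If $i<j$, this is at least $(18-15)2^j=3E$ by \eqref{eq:separation}. If $i>j$, then by \eqref{eq:separation} and $(i-j)2^j\leq2^i-2^j$, it is at least $(15-9)(2^i-2^j)\geq3E$. For $x\in B_j$, it follows that
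\[
\ell_j(x)-\ell_i(x)\geq3E-1300k\rho_j\geq\tfrac52E.
\]
On the other hand,
\[
\psi_i(x)-\psi_j(x)\leq\|p_i\|+\|p_j\|+\rho_j\leq\tfrac94E+\tfrac14E=\tfrac52E.
\]
Hence $\ell_j+\psi_j\geq\ell_i+\psi_i$ on $B_j$, which proves Claim 1.

\smallskip
\textbf{Claim 2:} $f_I+h$ is convex.

In the interior of $B_j$, $j\in I$, Claim 1 shows that the Hessian of $h$ is $\beta/\rho_j$ times the identity. By \eqref{eq:bump}, the Hessian of $f_I+h$ is positive semidefinite there. Every other nonzero point has a neighborhood on which $f_I$ is linear. So $f_I+h$ is locally convex on $X\setminus\{0\}$, and hence convex on each segment that misses the origin. Since $\dim X\geq2$, every segment is a limit of such segments. Claim 2 follows by continuity.
\end{proof}

\begin{defn}\label{def:worst}
(Worst-case radius and halving time) Let $X=\R^n$.
\begin{enumerate}
\item $R(n,\kappa)$ is the supremum of the $r\in(0,1)$ with the following property: for every $f\in\F(\B^\circ,\kappa,0)$ with $f(0)=0$, every run of Algorithm \ref{alg} with $\|x_0\|\leq r$, $\epsilon_0\leq r$ and $\{\epsilon_i\}$ slow terminates.
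\item $T(n,\kappa)$ is the least integer $T$ such that, for every $f\in\F(\R^n,\kappa,0)$, every run has an index $i\leq T$ with $f(x_i)\leq0$ or $c_i\leq c_0/2$.
\end{enumerate}
\end{defn}

For comparison, suppose that the function in (1) is convex on $\B^\circ$ and that $r<1/3$. Then the point $-re$ satisfies every cut, so the iterates stay in $\B(0,3r)$ for all $n$ and $\kappa$.

\begin{thm}\label{thm:main}
(Two-sided bounds for DC inequalities) There is an absolute constant $C$ such that for all $n\geq2$ and $\kappa\geq C$,
\begin{gather}
\exp\big(-(C\kappa)^{(n+1)/2}\big)\leq R(n,\kappa)\leq\exp\big(-(\kappa/C)^{(n+1)/2}\big),\label{eq:R}\\
(\kappa/C)^{(n+1)/2}\leq T(n,\kappa)\leq(2\kappa)^{Cn\kappa^4}.\label{eq:T}
\end{gather}
The upper bound in \eqref{eq:R} and the lower bound in \eqref{eq:T} remain valid if $f$ is also required to be $\mathcal{C}^\infty$ and $10$-Lipschitz on $\R^n$, to satisfy (A1) on $\R^n$, and to have a halfspace as its feasible set.
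\end{thm}

\begin{proof}
Let $C:=24000\beta$. The upper bound in \eqref{eq:T} follows from Theorem \ref{thm:upper}(2). For the lower bound in \eqref{eq:R}, take $Q$ and $A$ from Theorem \ref{thm:upper}, and let $r:=\exp(-Q)$. If $\|x_0\|\leq r$, $\epsilon_0\leq r$ and $f(x_0)>0$, then $c_0\leq2\kappa r$. Since $Q\geq128\kappa$,
\[
\|x_0\|+2Ac_0\leq25\kappa\,2^Q\exp(-Q)<1.
\]
So Theorem \ref{thm:upper}(3) gives $R(n,\kappa)\geq\exp(-Q)$.

For the other two bounds, let $Y=\R^{n-1}$ and $k:=\lfloor\kappa/(6000\beta)\rfloor$. Then $k\geq4$ and $k/2\geq\kappa/C$. Choose a maximal subset of $\B(0,\frac1{12})\subset Y$ whose points are at mutual distance at least $1/(12\sqrt k)$, and let $m$ be its size. The balls of radius $1/(12\sqrt k)$ about these points cover $\B(0,\frac1{12})$, so $m\geq k^{(n-1)/2}\geq2$. Let $\{w_i\}_{i\in\Z}$ run through the $m$ points with period $m$. Put
\[
N:=km\geq k^{(n+1)/2},\quad I:=\{-N,\dots,-1\},\quad\lambda_i:=\frac{18(i+N)}{m},\quad\rho_i:=\frac{2^i}{2600k}.
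\]
Then \eqref{eq:data} holds, and $\lambda_i\in[0,18k]$ for $i\in I$. We check \eqref{eq:separation} for $i<j$. If $w_i\neq w_j$, then $2592k\|w_i-w_j\|^2\geq18$ and $\lambda_j>\lambda_i$. If $w_i=w_j$, then $j-i\geq m$, and so $\lambda_j-\lambda_i\geq18$. The second inequality holds because $m\geq2$. As $10\leq9\cdot651\beta k\leq\kappa$, Propositions \ref{prop:escape} and \ref{prop:convexify} give
\[
9f_I\in\F(\R^n,\kappa,0).
\]
The factor $9$ only rescales the tolerances, so we describe the runs without it. Take any $x_0\in\B(p_{-N},\gamma\rho_{-N})$ and any tolerances with $\epsilon_0\leq\gamma\rho_{-N}/2$.

First apply the algorithm to $f_I$. We have $0<c_0\leq2^{-N}+\frac32\gamma\rho_{-N}<2^{1-N}$. By Proposition \ref{prop:escape}, $f_I(x_j)\geq2^{j-N-1}>c_0/2$ for $1\leq j\leq N$. Hence $T(n,\kappa)>N$, which gives the lower bound in \eqref{eq:T}.

Next let $I':=\{i\in\Z:i\geq-N\}$. The balls $B_i$ with $i\geq0$ miss $\B^\circ$, so $f_{I'}=f_I$ on $\B^\circ$. Hence $9f_{I'}\in\F(\B^\circ,\kappa,0)$. When the algorithm is applied to $f_{I'}$, Proposition \ref{prop:escape} gives $f_{I'}(x_j)\geq2^{j-N-1}$ for every $j$, so it never terminates. Choosing $x_0=p_{-N}$ and a slow sequence with small enough $\epsilon_0$, and using $N\geq8$, we get
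\[
R(n,\kappa)\leq\tfrac32\,2^{-N}\leq\exp(-N/2)\leq\exp\big(-(k/2)^{(n+1)/2}\big).
\]
This gives the upper bound in \eqref{eq:R}. Both $9f_I$ and $9f_{I'}$ are $\mathcal{C}^\infty$, and they have the other additional properties by Proposition \ref{prop:escape}.
\end{proof}

The two sides of \eqref{eq:R} agree up to an absolute constant factor in $\kappa$, uniformly in $n$. The bounds \eqref{eq:T} show that $\log T(n,\kappa)$ has order $n$ for each fixed $\kappa>C$. They do not determine the dependence of $T(n,\kappa)$ on $\kappa$.

In infinite dimensions there are infinitely many well separated directions $w_i$, and no neighborhood of convergence remains.

\begin{thm}\label{thm:Hilbert}
(Failure in infinite dimensions) On every infinite dimensional Hilbert space $X$ there is a function $f$ such that
\begin{enumerate}
\item $f$ is the difference of two Lipschitz convex functions on $X$;
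\item $f$ is Fr\'echet differentiable on $X$ and $\mathcal{C}^\infty$ on $X\setminus\{0\}$;
\item $f(0)=0$, $0\notin\partial f(x)$ for all $x$, and $\{f\leq0\}$ is a halfspace;
\item every neighborhood of $0$ contains a nonempty open set $U$ for which there is an $\bar\epsilon>0$ such that all runs of Algorithm \ref{alg} with $x_0\in U$ and $\epsilon_0\leq\bar\epsilon$ fail to terminate, and satisfy $f(x_j)\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $X=Y\times\R$, and choose $\{w_i\}_{i\in\Z}$ so that the vectors $12w_i$ are orthonormal in $Y$. Let $\rho_i:=\min\{2^i,4^i\}/2600$ and $f:=f_{\Z}$. Then \eqref{eq:data} holds. Since $2592\|w_i-w_j\|^2=36$ for $i\neq j$, Proposition \ref{prop:convexify} applies with $k=1$ and $\lambda_i=0$. As $f$ is Lipschitz, this gives (1).

On $B_i$ we have $|\varphi_i(x)|\leq\rho_i\leq4^i\leq\|x\|^2$. So $|f(x)-z|\leq\|x\|^2$ on $X$, and $f$ is Fr\'echet differentiable at $0$. This gives (2). Statement (3) follows from Proposition \ref{prop:escape}(1) and (2).

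For (4), take $i$ so negative that $B_i$ lies in the given neighborhood. Let $U$ be the interior of $\B(p_i,\gamma\rho_i)$, and let $\bar\epsilon:=\gamma\rho_i/2$. Proposition \ref{prop:escape} gives $f(x_j)\geq2^{i+j-1}$ for all $j$.
\end{proof}

Corollary \ref{cor:local} and Theorem \ref{thm:Hilbert} together show that \cite[Theorem 3.3]{Pan14} extends to all differences of approximately convex functions on $X$ if and only if $X$ is finite dimensional.

\end{document}
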